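\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\title{One Potential Is Enough:\\ A Short Convergence Proof for Corrective Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In corrective reinforcement learning, a student minimizes its expected cost while staying within a given KL-divergence of a teacher. The main theorem of Nazari, Jahani, Snyder and Tak\'a\v{c} asserts that their primal--dual policy gradient algorithm, started near a local optimum, converges almost surely to a saddle point of the Lagrangian. However, the statement is false as printed: there may be no saddle point, and noise may carry the iterates away from one that exists. We prove the convergence claim under a sign condition that follows from the hypotheses needed by the original argument. Convergence is almost sure when the condition holds globally, and also on the event that the iterates remain where it holds. From a nearby start, it occurs with probability arbitrarily close to one for suitably small steps. The proof rests on one drift inequality for one explicit potential, and uses no differential equations or stochastic approximation theorems.
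\end{abstract}

\section{Introduction}

Corrective reinforcement learning (RL), introduced by Nazari et al.\ \cite{nazari}, improves an existing policy without moving far from it. Its algorithm adjusts the policy parameters $\theta$ quickly and a Lagrange multiplier $\lambda$ slowly. Theorem~1 of \cite{nazari} states that, under Assumptions \ref{as:support}--\ref{as:step} below, a run started close enough to a local optimum $\theta^*$ converges almost surely to a saddle point $(\theta^*,\lambda^*)$.

The argument given there uses the o.d.e.\ method. It attaches a projected differential equation to each time-scale, analyzes both with Lyapunov functions and LaSalle's theorem, and transfers the conclusions to the iterates through Borkar's two-time-scale theorem \cite{borkar}. Along the way it uses hypotheses that the statement omits. Action probabilities must be bounded below, each $\lambda$ must have a stable minimizer $\theta^*(\lambda)$, and the iterates must stay in the regions of attraction of $\theta^*(\lambda)$ and $\lambda^*$. Some addition is unavoidable, because \emph{the printed statement is false}. What we prove is therefore a corrected theorem, which contains what the o.d.e.\ argument gives once its hypotheses are made explicit.

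The idea of the simplification is as follows. Write the Lagrangian as $L=V+\lambda h$, where $h$ is the constraint violation, and ignore noise and projections for a moment. With fast and slow step sizes $\alpha$ and $\beta$, one iteration changes $L+c|\lambda-\lambda^*|$ by about
\[
-\alpha\|\nabla_\theta L\|^2+\beta\bigl(h^2+c\,h\operatorname{sign}(\lambda-\lambda^*)\bigr).
\]
Where $\nabla_\theta L\ne0$, the first term dominates. Where $\nabla_\theta L=0$ and $h$ pushes $\lambda$ toward $\lambda^*$, the second term equals $\beta|h|(|h|-c)$, which is negative for $c>\max|h|$. A single function thus decreases on both time-scales, and we never have to show that $\theta$ tracks a moving minimizer.

This paper makes three contributions: \textit{i}) we turn this observation into a short, self-contained convergence proof that covers both projections and all the step sizes allowed in \cite{nazari}; \textit{ii}) we show that our sign condition holds in the setting of the original argument and, for analytic policies, at every strict saddle point with a unique multiplier; and \textit{iii}) we give two one-step counterexamples to the printed statement.

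\section{Problem Definition}

We use the Markov decision process of \cite{nazari}. It has finitely many states and bounded nonnegative costs, and every episode ends within $H_{max}$ steps. The student's policy is $\pi_S(a|x;\theta)$, where $\theta$ ranges over a compact convex set $\Theta\subset\mathbb{R}^d$, and the teacher's policy is $\pi_T(a|x)$. A trajectory $\tau$ of length $H$ has discounted cost $J(\tau)$, and under the student it has probability
\[
\PP_\theta(\tau)=P_0(x_0)\textstyle\prod_{t=0}^{H-1}\pi_S(a_t|x_t;\theta)P(x_{t+1}|x_t,a_t).
\]
Its probability under the teacher is $\PP_\phi(\tau)$.

\subsection{Optimization Problem}
Given a budget $\delta>0$, the expected cost and the constraint violation are
\[
V(\theta)=\sum_\tau\PP_\theta(\tau)J(\tau),\qquad
h(\theta)=D_{KL}(\theta\,\|\,\phi)-\delta=\sum_\tau\PP_\theta(\tau)\log\frac{\PP_\theta(\tau)}{\PP_\phi(\tau)}-\delta .
\]
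The student solves
\begin{equation}\tag{OPT-R}\label{opt}
\min_{\theta\in\Theta}V(\theta)\quad\text{s.t.}\quad h(\theta)\le0 .
\end{equation}

\begin{assumption}\label{as:support}
\textbf{(Finite divergence)} If $\pi_T(a|x)=0$, then $\pi_S(a|x;\theta)=0$ for all $\theta$.
\end{assumption}

\subsection{Lagrangian Relaxation of \eqref{opt}}
Let $L(\theta,\lambda)=V(\theta)+\lambda h(\theta)$. As in \cite{nazari}, $(\theta^*,\lambda^*)$ is called a \emph{saddle point} if
\begin{equation}\label{eq:saddle}
L(\theta^*,\lambda)\le L(\theta^*,\lambda^*)\le L(\theta,\lambda^*)
\end{equation}
for all $\lambda\ge0$ and all $\theta\in\Theta$ near $\theta^*$. The left inequality is equivalent to $h(\theta^*)\le0$ and $\lambda^*h(\theta^*)=0$. We call a pair $(\theta,\lambda)$ \emph{$\theta$-stationary} if
\[
\langle\nabla_\theta L(\theta,\lambda),v-\theta\rangle\ge0\qquad\text{for all }v\in\Theta .
\]
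This holds whenever $\theta$ is a local minimum of $L(\cdot,\lambda)$ on $\Theta$.

\section{Primal--Dual Policy Gradient Algorithm}

Fix $\lambda_{max}>0$, and put $\Lambda=[0,\lambda_{max}]$ and $Z=\Theta\times\Lambda$. Neighborhoods are always relative to $Z$, $\Theta$ or $\Lambda$. At the iterate $z^k=(\theta^k,\lambda^k)\in Z$, the primal--dual policy gradient (PDPG) algorithm draws $N$ trajectories $\tau_1,\dots,\tau_N$ from $\PP_{\theta^k}$ and sets
\begin{equation}\label{eq:update}
\theta^{k+1}=\Gamma_\Theta[\theta^k-\alpha_kG_k],\qquad \lambda^{k+1}=\Gamma_\Lambda[\lambda^k+\beta_k\hat h_k],
\end{equation}
where $\Gamma$ denotes Euclidean projection and
\[
G_k=\frac1N\sum_{j=1}^N\nabla_\theta\log\PP_{\theta^k}(\tau_j)\Bigl(J(\tau_j)+\lambda^k\log\frac{\PP_{\theta^k}(\tau_j)}{\PP_\phi(\tau_j)}+\lambda^k\Bigr),\quad
\hat h_k=\frac1N\sum_{j=1}^N\log\frac{\PP_{\theta^k}(\tau_j)}{\PP_\phi(\tau_j)}-\delta .
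\]
We write $\F_k$ for the history before this draw. An outer loop doubles $\lambda_{max}$ if $\lambda^k\to\lambda_{max}$; we return to it in Appendix \ref{app:proof}. The next two assumptions complete the list in the statement of \cite{nazari}.

\begin{assumption}\label{as:smooth}
\textbf{(Smoothness)} Each $\pi_S(a|x;\cdot)$ has a Lipschitz continuous gradient.
\end{assumption}

\begin{assumption}\label{as:step}
\textbf{(Step sizes)} The positive numbers $\alpha_k,\beta_k$ satisfy $\sum_k\alpha_k=\sum_k\beta_k=\infty$, $\sum_k(\alpha_k^2+\beta_k^2)<\infty$ and $\beta_k=o(\alpha_k)$.
\end{assumption}

We add two more. The first is used in the proof of Lemma~1 of \cite{nazari}. The second replaces the stability hypotheses of the o.d.e.\ argument, which imply it (Section \ref{sec:check}).

\begin{assumption}\label{as:pos}
\textbf{(Positivity)} There is $\psi>0$ such that $\pi_S(a|x;\theta)\ge\psi$ on $\Theta$ whenever $\pi_T(a|x)>0$.
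\end{assumption}

\begin{assumption}\label{as:sign}
\textbf{(Sign condition)} There are a point $z^*=(\theta^*,\lambda^*)\in Z$ and a compact neighborhood $W$ of $z^*$ such that $\theta^*$ is a local minimum of $L(\cdot,\lambda^*)$ and
\begin{equation}\label{eq:sign}
(\lambda-\lambda^*)\,h(\theta)<0\qquad\text{for every $\theta$-stationary }(\theta,\lambda)\in W\setminus\{z^*\}.
\end{equation}
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:support}--\ref{as:sign}, the following hold.
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item Almost surely, if $z^k\in W$ for all large $k$, then $z^k\to z^*$. In particular, if $W=Z$, then $z^k\to z^*$ almost surely from every starting point.
\item There are a neighborhood $U$ of $z^*$ and constants $\sigma,\kappa>0$, all independent of the step sizes, with the following property. If $n\ge0$ and $\beta_k\le\sigma\alpha_k$ for all $k\ge n$, then
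\[
\Pr(z^k\to z^*\mid\F_n)\ge1-\kappa\textstyle\sum_{k\ge n}\alpha_k^2\qquad\text{on the event }\{z^n\in U\}.
\]
\item If $\lambda^*<\lambda_{max}$, then $z^*$ is a saddle point of $L$, and $\theta^*$ is a local optimal solution of \eqref{opt}.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof outline]
To handle the projection onto $\Theta$, we replace $L$ by its Moreau envelope in the function $L+c|\lambda-\lambda^*|$. The resulting potential has a strict local minimum at $z^*$. Away from $z^*$, each late step in $W$ lowers it by a multiple of $\beta_k$, up to errors with a convergent sum. Hence the iterates keep returning close to $z^*$, and eventually cannot leave. Appendix \ref{app:conv} contains the complete proof.
\end{proof}

Any schedule satisfying Assumption \ref{as:step} meets the condition in (ii) for large $n$, and the bound tends to one. For analytic policies, such as softmax networks with $\tanh$ units, Assumption \ref{as:sign} asks for little more than the existence of the saddle point in the conclusion.

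\begin{corollary}\label{cor:analytic}
Let Assumptions \ref{as:support}--\ref{as:pos} hold, let $\Theta$ be semialgebraic (e.g., a box or a ball), and let $\pi_S$ be real analytic in $\theta$ on an open set containing $\Theta$. Let $z^*\in Z$ be a saddle point at which $\theta^*$ is a strict local minimum of $L(\cdot,\lambda^*)$. Suppose that $\lambda^*$ is the only $\lambda\in\Lambda$ for which $(\theta^*,\lambda)$ is $\theta$-stationary and $\lambda h(\theta^*)=0$. Then Assumption \ref{as:sign}, and hence Theorem \ref{thm:main}, holds at $z^*$ for some $W$.
\end{corollary}

The corollary is proved in Appendix \ref{app:cor}, and the forward divergence is treated in Appendix \ref{app:forward}.

\section{Checking the Sign Condition}\label{sec:check}

The argument of \cite{nazari} works with a branch of local minima $\theta^*(\lambda)$ and with the projected versions of the flows $\dot\theta=-\nabla_\theta L(\theta,\lambda)$ and $\dot\lambda=h(\theta^*(\lambda))$. It applies in the region where the first flow carries $\theta$ to $\theta^*(\lambda)$ and the second carries $\lambda$ to $\lambda^*$. Let $W$ be any compact neighborhood of $z^*=(\theta^*(\lambda^*),\lambda^*)$ in that region. A $\theta$-stationary pair in $W$ does not move under the first flow, so it has $\theta=\theta^*(\lambda)$. The second flow is scalar, so it can carry $\lambda\neq\lambda^*$ to $\lambda^*$ only if $h(\theta^*(\lambda))$ has the sign of $\lambda^*-\lambda$. This is \eqref{eq:sign}. In particular, the global stability hypotheses of the two-time-scale theorem \cite[Chapter 6]{borkar} give $W=Z$, and Theorem \ref{thm:main}(i) recovers its almost sure conclusion for PDPG.

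The condition can also be checked without flows. Let $W=B\times I$ and $g(\lambda)=\min_{B}L(\cdot,\lambda)$. Suppose that $\lambda^*$ is the unique maximizer of $g$ on $I$, that $\theta^*$ is the unique minimizer of $L(\cdot,\lambda^*)$ on $B$, and that $L(\theta,\lambda)=g(\lambda)$ at every $\theta$-stationary pair in $W$. At such a pair,
\[
(\lambda-\lambda^*)h(\theta)=g(\lambda)-L(\theta,\lambda^*)\le g(\lambda)-g(\lambda^*)\le0,
\]
and both inequalities are equalities only at $z^*$.

\section{Counterexamples}

Theorem \ref{thm:main} differs from the printed statement in two main ways. It has a hypothesis on the shape of $L$, and a close start gives high probability instead of probability one. The examples below show that both changes are needed. Each has a single decision step and a teacher in the student's class. The policies are polynomial and positive on $\Theta$, so Assumptions \ref{as:support}, \ref{as:smooth} and \ref{as:pos} hold.

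\subsection{An Optimum Without a Saddle Point}

Let $\Theta=[0,\frac12]$. An action is a pair $(a_1,a_2)\in\{-1,1\}^2$ with cost $1-a_2$, and
\[
\pi_S(a_1,a_2;\theta)=\tfrac14(1+a_1\theta)(1+a_2\theta^3).
\]
The teacher is the policy at $\theta=0$, and $\delta$ is the divergence at $\theta=\frac14$.

\begin{proposition}
In this instance, $\theta^*=\frac14$ is the unique local optimum of \eqref{opt}, and $L$ has no saddle point. Hence Theorem~1 of \cite{nazari} is false as stated.
\end{proposition}

\begin{proof}
Here $V(\theta)=1-\theta^3$ and $h(\theta)=b(\theta)+b(\theta^3)-\delta$, where $b(t)=\frac{1+t}2\log(1+t)+\frac{1-t}2\log(1-t)$ and $b'=\artanh$. Thus $V$ is strictly decreasing, $h$ is strictly increasing, and the feasible set is $[0,\frac14]$. This proves the first claim. For $0<\theta\le\frac12$,
\[
\partial_\theta L(\theta,\lambda)=\theta^2\bigl(\lambda q(\theta)-3\bigr),\qquad q(\theta)=\theta^{-2}\artanh\theta+3\artanh(\theta^3).
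\]
Since $\artanh\theta\ge\theta$,
\[
q'(\theta)\le\frac1{\theta^2}\Bigl(\frac1{1-\theta^2}-2\Bigr)+\frac{9\theta^2}{1-\theta^6}\le-\frac83+\frac{16}7<0 .
\]
Suppose $(\bar\theta,\bar\lambda)$ is a saddle point. If $\bar\lambda=0$, then $\bar\theta\le\frac14$ is a local minimum of $V$ on $\Theta$, which is impossible. If $\bar\lambda>0$, then $h(\bar\theta)=0$, so $\bar\theta=\frac14$ and $\partial_\theta L(\bar\theta,\bar\lambda)=0$. Because $q'<0$, this derivative changes sign from positive to negative at $\bar\theta$. So $\bar\theta$ is a strict local maximum of $L(\cdot,\bar\lambda)$, contradicting \eqref{eq:saddle}.
\end{proof}

\subsection{Escaping from a Saddle Point}

Let $\Theta=[-1,1]$ and $\delta=1$. There are three actions with costs $1,1,0$, the teacher is the policy at $\theta=0$, and
\[
\pi_S(\cdot\,;\theta)=\tfrac1{16}\bigl(4+\theta,\;4-\theta-\theta^2,\;8+\theta^2\bigr).
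\]

\begin{proposition}
Both points $z^\pm=(\pm1,0)$ satisfy Assumption \ref{as:sign}. For every $N$ and every schedule satisfying Assumption \ref{as:step}, PDPG started exactly at $z^+$ converges to $z^-$ with positive probability.
\end{proposition}

\begin{proof}
All ratios $\pi_S/\pi_T$ are at most $\frac54$, so $h<0$ and $\hat h_k<0$. Also $V(\theta)=\frac12-\frac{\theta^2}{16}$. Hence Assumption \ref{as:sign} holds at $z^\pm$ with $W=\{z\in Z:\pm\theta\ge\frac12\}$, and $\lambda^k=0$ throughout the run. If every sample in iteration $k$ is the first action, then $G_k=1/(4+\theta^k)\ge\frac15$. With probability at least $(3/16)^{Nn}$ this happens for all $k<n$, and then $z^n=z^-$ provided $\sum_{k<n}\alpha_k\ge10$. For large $n$, Theorem \ref{thm:main}(ii) gives conditional probability at least $\frac12$ of converging to $z^-$ from there.
\end{proof}

\section{Related Work}

The proof in \cite{nazari} follows Tamar et al.\ \cite{tamar} and Chow et al.\ \cite{chow}, and relies on the theory in \cite{borkar}. Within the o.d.e.\ approach, Ramaswamy and Bhatnagar \cite{ramaswamy} allow set-valued fast equilibria by using differential inclusions. Singh et al.\ \cite{singh} handle polyhedral projections through the Skorokhod map, assuming a contractive fast recursion. Estimates like Theorem \ref{thm:main}(ii) are known as lock-in bounds \cite{borkar,kamal}, and two-time-scale versions appear in \cite{karmakar,pattathil}. These works compare the iterates with continuous-time trajectories, a step that our proof omits.

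The nearest work in method is that of Vidyasagar \cite{vidyasagar}, who, like Doan \cite{doan}, proves almost sure two-time-scale convergence by martingale arguments. He combines a fast and a slow Lyapunov function and applies the Robbins--Siegmund theorem. His result covers general vector fields and gives rates. However, it concerns unprojected iterations, and it assumes a Lipschitz equilibrium map and global exponential stability on both time-scales, so it does not give Theorem \ref{thm:main}. We avoid these requirements by using two features of PDPG: both updates come from the same function $L$, and the multiplier is a scalar.

Several of our ingredients are borrowed. The Moreau envelope estimate for a projected stochastic gradient step is due to Davis and Drusvyatskiy \cite{davis}, and such envelopes have since been used for minimax and primal--dual methods \cite{lin,huang}. Yang et al.\ \cite{yang} analyze descent--ascent with a single potential under Polyak--{\L}ojasiewicz conditions. The passage from recurrence to convergence by a last-exit argument is classical in stochastic approximation \cite{kushner}. It is also classical that a nonconvex program can lack a Lagrangian saddle point \cite{bertsekas}; our first example realizes this within \eqref{opt}. We are not aware of an earlier use of the potential \eqref{eq:potential} with the condition \eqref{eq:sign}.

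\section{Concluding Remarks}

The convergence theorem for corrective RL needs a hypothesis on the shape of the Lagrangian, and its local form cannot hold with probability one in general. Once it is corrected in these respects, it follows from one drift inequality and elementary martingale theory. The argument uses that there is a single constraint. It would be interesting to find an equally simple potential for several constraints, as in the entropy-constrained variant of \cite{nazari}.

\appendix

\section{Computing the Gradients}\label{app:grad}

By Assumptions \ref{as:support} and \ref{as:pos}, the student and the teacher use the same actions, at most $1/\psi$ of them in each state. So all the laws $\PP_\theta$ and $\PP_\phi$ have one common finite support. On it, $\PP_\theta(\tau)$ is bounded away from zero, and by Assumption \ref{as:smooth} it has a Lipschitz gradient on $\Theta$. Hence $V$ and $h$ have Lipschitz gradients, and termwise differentiation gives
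\[
\nabla_\theta L(\theta,\lambda)=\sum_\tau\PP_\theta(\tau)\nabla_\theta\log\PP_\theta(\tau)\Bigl(J(\tau)+\lambda\log\frac{\PP_\theta(\tau)}{\PP_\phi(\tau)}+\lambda\Bigr).
\]
Consequently, there are constants $\ell>0$ and $K\ge\lambda_{max}$ such that $\nabla_\theta L(\cdot,\lambda)$ is $\ell$-Lipschitz for every $\lambda\in\Lambda$, and
\begin{equation}\label{eq:oracle}
\EE[G_k|\F_k]=\nabla_\theta L(z^k),\qquad\EE[\hat h_k|\F_k]=h(\theta^k),\qquad\|G_k\|,\ |\hat h_k|,\ \max_\Theta|h|\le K .
\end{equation}
The proof of Theorem \ref{thm:main} uses nothing else about the decision process.

\section{Convergence Analysis of PDPG for \eqref{opt}}\label{app:conv}

For $z=(\theta,\lambda)\in Z$, define the Moreau envelope $M$, the residual $R$ and the potential $\Phi$ by
\begin{gather}
M(z)=\min_{v\in\Theta}\bigl\{L(v,\lambda)+\ell\|v-\theta\|^2\bigr\},\qquad R(z)=L(z)-M(z),\label{eq:moreau}\\
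\Phi(z)=M(z)-L(z^*)+2K|\lambda-\lambda^*|.\label{eq:potential}
\end{gather}
The function minimized in \eqref{eq:moreau} is strongly convex in $v$. Its minimizer $u(z)$ is therefore unique and, by compactness, continuous in $z$. As a minimum of uniformly Lipschitz functions, $M$ is Lipschitz on $Z$, and so are $R$ and $\Phi$.

Note also that $\theta^*$ is a \emph{strict} local minimum of $L(\cdot,\lambda^*)$. Another point sufficiently near $\theta^*$ with the same value would be a local minimum too, which \eqref{eq:sign} forbids at $\lambda=\lambda^*$.

\begin{lemma}\label{lem:potential}
The following hold.
\begin{enumerate}[label=\roman*),noitemsep,topsep=2pt]
\item $R(z)\ge0$, with equality if and only if $z$ is $\theta$-stationary.
\item $\langle\nabla_\theta L(z),u(z)-\theta\rangle\le-R(z)$.
\item $\Phi(z^*)=0$, and $\Phi(z)>0$ for all $z\ne z^*$ near $z^*$.
\end{enumerate}
\end{lemma}

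\begin{proof}
At $v=\theta$, the convex function in \eqref{eq:moreau} has value $L(z)$ and gradient $\nabla_\theta L(z)$. So $R(z)\ge0$, and the conditions $R(z)=0$, $u(z)=\theta$ and $\theta$-stationarity are equivalent. This proves i). Writing $u=u(z)$, the Lipschitz bound on the gradient gives ii):
\[
\langle\nabla_\theta L(z),u-\theta\rangle\le L(u,\lambda)-L(z)+\tfrac\ell2\|u-\theta\|^2\le-R(z).
\]
Since $z^*$ is $\theta$-stationary, $u(z^*)=\theta^*$ and $\Phi(z^*)=0$. Since $|h|\le K$,
\[
\Phi(z)\ge\bigl[L(u,\lambda^*)-L(z^*)\bigr]+\ell\|u-\theta\|^2+K|\lambda-\lambda^*| .
\]
For $z$ near $z^*$, the point $u$ is near $\theta^*$. The three terms are then nonnegative, and they all vanish only at $z=z^*$.
\end{proof}

\begin{lemma}\label{lem:drift}
For every $\varepsilon>0$ there are $\eta,\sigma>0$, independent of the step sizes, such that
\[
\EE[\Phi(z^{k+1})|\F_k]\le\Phi(z^k)-\eta\beta_k+\ell K^2\alpha_k^2
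\]
whenever $z^k\in W$, $\|z^k-z^*\|\ge\varepsilon$, $\alpha_k\le\sigma$ and $\beta_k\le\sigma\alpha_k$.
\end{lemma}

\begin{proof}
By \eqref{eq:sign} and Lemma \ref{lem:potential}, the continuous function $\max\{R(z),-(\lambda-\lambda^*)h(\theta)\}$ is positive on the compact set $\{z\in W:\|z-z^*\|\ge\varepsilon\}$. Let $\eta>0$ be a lower bound for it there, and put $\sigma=\min\{1,\ \eta/K^2,\ 2\ell\eta/(3K^2+\eta)\}$.

Write $u=u(z^k)$, $\mu=\lambda^k-\lambda^*$ and $\Delta=\lambda^{k+1}-\lambda^k$. Projections are nonexpansive, so
\[
\|u-\theta^{k+1}\|\le\|u-\theta^k+\alpha_kG_k\|,\qquad|\Delta|\le K\beta_k,\qquad|\mu+\Delta|\le|\mu+\beta_k\hat h_k| .
\]
Taking $v=u$ in the definition of $M(z^{k+1})$ and expanding the square gives
\[
\Phi(z^{k+1})\le\Phi(z^k)+2\ell\alpha_k\langle G_k,u-\theta^k\rangle+\ell K^2\alpha_k^2+T,\qquad T=h(u)\Delta+2K\bigl(|\mu+\Delta|-|\mu|\bigr).
\]
By \eqref{eq:oracle} and part ii) of Lemma \ref{lem:potential}, it remains to show that
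\begin{equation}\label{eq:goal}
-2\ell\alpha_kR(z^k)+\EE[T|\F_k]\le-\eta\beta_k .
\end{equation}
The choice of $\eta$ leaves two cases.
\begin{enumerate}[label=\textit{\roman*})]
\item $R(z^k)\ge\eta$. Since $T\le3K^2\beta_k$ and $(3K^2+\eta)\beta_k\le2\ell\eta\alpha_k$, inequality \eqref{eq:goal} holds.
\item $\mu h(\theta^k)\le-\eta$. Let $s=\operatorname{sign}\mu$. Here $|\mu|\ge\eta/K\ge K\beta_k$, so $|\mu+\Delta|=|\mu|+s\Delta$ and $|\mu+\beta_k\hat h_k|=|\mu|+s\beta_k\hat h_k$. With the $\F_k$-measurable weight $w=2K+sh(u)\ge K$, we obtain $T=ws\Delta\le ws\beta_k\hat h_k$. As $|\mu|\le K$, we also have $sh(\theta^k)\le-\eta/K$. Hence $\EE[T|\F_k]\le-\eta\beta_k$, and \eqref{eq:goal} follows from $R\ge0$.\qedhere
\end{enumerate}
\end{proof}

\subsection{Convergence of PDPG Algorithm}\label{app:proof}

We need two textbook facts about martingale differences $\xi_k$ with deterministic bounds $|\xi_k|\le c_k$, where $\sum_kc_k^2<\infty$. First, $\sum_k\xi_k$ converges almost surely. Second, by the Kolmogorov--Doob inequality, for every $t>0$,
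\begin{equation}\label{eq:doob}
\Pr\Bigl(\sup_{k\ge n}\Bigl|\sum_{i=n}^k\xi_i\Bigr|>t\Bigm|\F_n\Bigr)\le t^{-2}\sum_{k\ge n}c_k^2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $\xi_k=\Phi(z^{k+1})-\EE[\Phi(z^{k+1})|\F_k]$ and $e_k=\xi_k+\ell K^2\alpha_k^2$. Since $\Phi$ is Lipschitz and $\|z^{k+1}-z^k\|\le K(\alpha_k+\beta_k)$, we have $|\xi_k|\le K'(\alpha_k+\beta_k)$ for a constant $K'$. Thus $\sum_ke_k$ converges almost surely. Whenever Lemma \ref{lem:drift} applies,
\begin{equation}\label{eq:path}
\Phi(z^{k+1})\le\Phi(z^k)-\eta\beta_k+e_k .
\end{equation}

\textbf{Confinement}: Let $r_k=\|z^k-z^*\|$. Take any $\rho>0$ so small that the points $z\in Z$ with $0<\|z-z^*\|\le2\rho$ lie in $W$ and have $\Phi(z)>0$. Choose $m>0$, and then $\varepsilon\in(0,\rho/2)$, such that
\[
\Phi(z)>2m\ \text{ if }\rho\le\|z-z^*\|\le2\rho,\qquad\Phi(z)\le m\ \text{ if }\|z-z^*\|\le2\varepsilon .
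\]
Take $\eta,\sigma$ from Lemma \ref{lem:drift}, and decrease $\sigma$ so that $\sigma\le\min\{1,\varepsilon/(2K)\}$. Call an index $n$ \emph{good} if
\[
\alpha_k\le\sigma,\qquad\beta_k\le\sigma\alpha_k,\qquad\textstyle\sum_{i=j}^{k-1}e_i\le m\qquad\text{for all }k\ge j\ge n .
\]
We claim that
\begin{equation}\label{eq:trap}
\text{if $n$ is good and $r_n<\varepsilon$, then $r_k<\rho$ for all $k\ge n$.}
\end{equation}
Otherwise, let $k>n$ be the first index with $r_k\ge\rho$, and let $j-1\ge n$ be the last index before $k$ with $r_{j-1}<\varepsilon$. Steps after time $n$ have length at most $\varepsilon$, so $r_j\le2\varepsilon$ and $r_k\le2\rho$. Inequality \eqref{eq:path} applies at the times $j,\dots,k-1$, and gives the contradiction
\[
2m<\Phi(z^k)\le\Phi(z^j)+\textstyle\sum_{i=j}^{k-1}e_i\le2m .
\]

\textbf{Almost Sure Convergence}: Consider a run on which $\sum_ke_k$ converges and $z^k\in W$ for all large $k$. Every large $n$ is good. Moreover, $r_n<\varepsilon$ infinitely often, since otherwise \eqref{eq:path} and $\sum_k\beta_k=\infty$ would drive the bounded sequence $\Phi(z^k)$ to $-\infty$. By \eqref{eq:trap}, $\limsup_kr_k\le\rho$. As $\rho$ can be arbitrarily small, (i) follows.

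\textbf{Convergence from a Close Start}: Fix one $\rho$, with its $m,\varepsilon,\sigma$, and let $U=\{z\in Z:\|z-z^*\|<\varepsilon\}$. For $n$ as in (ii), put $A=\sum_{k\ge n}\alpha_k^2$ and $A_0=\min\{\sigma^2,m/(2\ell K^2)\}$. If $A\le A_0$, then $n$ is good unless $\sup_k|\sum_{i=n}^k\xi_i|>m/4$. By \eqref{eq:doob}, this exception has conditional probability at most $(8K'/m)^2A$. If $n$ is good and $z^n\in U$, then the run stays in $W$ by \eqref{eq:trap}, and so it converges almost surely by (i). Hence (ii) holds with $\kappa=\max\{(8K'/m)^2,1/A_0\}$, the bound being trivial when $A>A_0$.

\textbf{Saddle Point Analysis}: Let $B$ be a compact neighborhood of $\theta^*$ on which $\theta^*$ is the unique minimizer of $L(\cdot,\lambda^*)$, and let $v_\lambda$ minimize $L(\cdot,\lambda)$ on $B$. By compactness, $v_\lambda\to\theta^*$ as $\lambda\to\lambda^*$. For $\lambda\in\Lambda\setminus\{\lambda^*\}$ close to $\lambda^*$, the pair $(v_\lambda,\lambda)$ is therefore $\theta$-stationary and lies in $W$, so $(\lambda-\lambda^*)h(v_\lambda)<0$. Since $\lambda^*<\lambda_{max}$, we may let $\lambda\downarrow\lambda^*$ and obtain $h(\theta^*)\le0$. If $\lambda^*>0$, letting $\lambda\uparrow\lambda^*$ gives $h(\theta^*)\ge0$. Thus $\lambda^*h(\theta^*)=0$, and \eqref{eq:saddle} holds. Finally, every feasible $\theta\in B$ satisfies $V(\theta^*)=L(z^*)\le L(\theta,\lambda^*)\le V(\theta)$. This proves (iii).
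\end{proof}

\begin{remark}
The minimum need not be isolated. Let $\Theta^*$ be a compact set of local minima of $L(\cdot,\lambda^*)$ with a common value, and let $S=\Theta^*\times\{\lambda^*\}$. Suppose that $W$ is a compact neighborhood of $S$ and that \eqref{eq:sign} holds on $W\setminus S$. With $\operatorname{dist}(z,S)$ in place of $\|z-z^*\|$, the same proof gives (i) and (ii) for convergence to $S$.
\end{remark}

\begin{remark}
Parts (i) and (ii) allow $\lambda^*=\lambda_{max}$, the case in which the outer loop doubles $\lambda_{max}$. Suppose that the teacher is the student's policy at some $\phi\in\Theta$, and that Assumption \ref{as:sign} holds with $W=Z$ in each round. Then $\theta^*$ minimizes $L(\cdot,\lambda^*)$ globally, since it is the only stationary point. If $\lambda^*>0$, the last step above gives $h(\theta^*)\ge0$, so $0\le L(z^*)\le L(\phi,\lambda^*)=V(\phi)-\lambda^*\delta$. The doubling therefore stops, at the latest, when $\lambda_{max}>V(\phi)/\delta$.
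\end{remark}

\subsection{Proof of Corollary \ref{cor:analytic}}\label{app:cor}

This subsection is not needed for Theorem \ref{thm:main}. Call a set or function \emph{definable} if it is described by a first-order formula in polynomials and restrictions of analytic functions to compact boxes. We use two standard facts \cite[Section 4]{dries}. First, a point in the closure of a definable set is the limit, as $t\downarrow0$, of a definable curve in that set. Second, a definable real function of $t$ is $C^1$ and has constant sign (possibly zero) on some interval $(0,t_0)$, and its derivative is definable.

\begin{proof}
Let $Q$ be the set of $\theta$-stationary $z\in Z\setminus\{z^*\}$ with $(\lambda-\lambda^*)h(\theta)\ge0$. It is definable, because $V$ and $h$ are analytic near the compact semialgebraic set $\Theta$. We must show that $z^*$ is not in its closure. Otherwise, take a definable curve $z(t)=(\theta(t),\lambda(t))$ in $Q$ that tends to $z^*$, and put
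\[
f(t)=L(\theta(t),\lambda^*),\qquad p(t)=h(\theta(t)),\qquad\mu(t)=\lambda(t)-\lambda^* .
\]
Restrict to an interval $(0,t_0)$ on which the curve is $C^1$ and $p,p'$ have constant signs. By $\theta$-stationarity, $s\mapsto\langle\nabla_\theta L(z(t)),\theta(s)\rangle$ is minimal at $s=t$. Its derivative vanishes there, which says that $f'+\mu p'=0$.

If $h(\theta^*)<0$, then $\lambda^*=0$, so $\mu\ge0$ and $p<0$. The inequality $\mu p\ge0$ then forces $\mu=0$. If $h(\theta^*)=0$, then $p(t)\to0$, so $p'$ has the sign of $p$. In both cases $\mu p'\ge0$. Hence $f'\le0$ and $f(t)\le L(z^*)$. Since the minimum is strict, $\theta(t)=\theta^*$ for small $t$. As $z(t)\ne z^*$, we have $\mu(t)\ne0$, which excludes the first case. So $h(\theta^*)=0$, and $\lambda(t)$ is a second multiplier for $\theta^*$, a contradiction.
\end{proof}

\subsection{Equivalent Results for the Forward Divergence}\label{app:forward}

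For the forward constraint, take $h(\theta)=D_{KL}(\phi\,\|\,\theta)-\delta$. With $w_j=\PP_\phi(\tau_j)/\PP_{\theta^k}(\tau_j)$, use
\[
G_k=\frac1N\sum_{j=1}^N\nabla_\theta\log\PP_{\theta^k}(\tau_j)\bigl(J(\tau_j)-\lambda^kw_j\bigr),\qquad\hat h_k=\frac1N\sum_{j=1}^Nw_j\log w_j-\delta
\]
in \eqref{eq:update}. This $G_k$ differs from the one displayed in \cite{nazari}. It is unbiased because $\nabla h=-\sum_\tau\PP_\phi(\tau)\nabla_\theta\log\PP_\theta(\tau)$. The smoothness and the bounds in \eqref{eq:oracle} follow as in Appendix \ref{app:grad}, so Theorem \ref{thm:main} and Corollary \ref{cor:analytic} hold for the forward problem with the same proofs.

\end{document}
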